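\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leak}{\mathcal{L}}
\newcommand{\Priv}{\mathcal{P}}
\newcommand{\PhiZ}{\Phi_{\mathbb{Z}}}
\DeclareMathOperator{\AGM}{AGM}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Exact Large-Delay Privacy of Schedulers That Cannot Tell Their Users Apart}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Defenses against the timing side channel of a shared scheduler, such as TDMA and
accumulate-and-serve, need to know who issued each job. We determine how much privacy a large
delay can buy without this knowledge. A user issues unit jobs as a Poisson process of rate
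$\lambda<1$. An adaptive attacker issues identical jobs, in batches if he wishes, at any rate
below $1-\lambda$. The scheduler cannot tell the two kinds of jobs apart, and under every attack
its mean delay must stay within $D$ slots of first-come-first-serve. We prove that, for fixed
$\lambda$ and $D\to\infty$, the least information leakage of any such scheduler is
$(c(\lambda)+o(1))/D$ nats per slot, where
$c(\lambda)=(1-\lambda)/\bigl(2\AGM(1,\sqrt{1-\lambda})^2\bigr)$ and $\AGM$ is the
arithmetic-geometric mean. An attacker extracts this much by sending ordinary Poisson traffic.
A new policy, accumulate-and-scatter, holds every attacker to this limit by giving the jobs
correlated random delays. The same formula holds for schedulers that see anonymous flow
identifiers, if the user's traffic is spread evenly over many more than $D$ flows.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{job} that waits in a shared queue carries away information about the other jobs
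in it. This makes traffic analysis possible from a distance. An attacker who pings a home router
can read the owner's download pattern from the round trip times, and from that pattern the web
pages being visited~\cite{kadloor10,gong12}. Gong, Kiyavash and
Venkitasubramaniam~\cite{gkv} measured privacy in this channel by the equivocation of the user's
job pattern. They showed that first-come-first-serve (FCFS) leaves none, and that privacy can be
bought back with delay. Their accumulate-and-serve policy collects jobs for about $D$ slots and
then serves one batch for each party. Its leakage is at most of order $(\log D)/D$ per slot.

To form these batches, the scheduler has to know whose jobs it is holding. So does TDMA, and so
does round robin. In the attack that motivates the subject, this knowledge is hard to come by.
The probes and the web traffic travel to the same address, the web traffic comes from many
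servers, and the attacker may forge headers or appear under many names~\cite{douceur}. An
attacker who is classified together with his victim shares her batch, her TDMA slots and her
round robin queue.

We therefore study \emph{blind} schedulers, which see when each job arrives but not who sent it,
and we ask for the best tradeoff between privacy and delay among all of them. Blindness changes
the problem, because whatever the scheduler does to the user's jobs it also does to the
attacker's. The attacker thus receives a sample of the very noise that is meant to confuse him.
We find the optimal tradeoff for large delays, including the constant, at every user rate.

\subsection{Related Work}

Kadloor, Kiyavash and Venkitasubramaniam~\cite{kkv} analyzed accumulate-and-serve and a
proportional form of TDMA for a Poisson user, with estimation error as the privacy metric and
mean delay as the cost. Both \cite{gkv} and \cite{kkv} evaluate particular policies. Limits
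for a whole class of policies were obtained for work-conserving
schedulers~\cite{kk13,gk}, which add no mean delay. Beams, Kannan and Angel~\cite{beams} isolate
the clients that ask for privacy. The defenses in these works distinguish the clients. The
jammers of Giles and Hajek~\cite{giles} and the battery policies of Li, Khisti and
Mahajan~\cite{lkm} act on a single stream, into which the observer injects nothing.

Random delay is also the main tool of anonymity mixes. The stop-and-go
mix~\cite{kesdogan} uses independent exponential delays, and Danezis~\cite{danezis} showed that
these maximize an entropy measure of anonymity for a given mean. Ghaderi and
Srikant~\cite{ghaderi} optimize, under a deadline, a mix that knows the source of each packet.
Closest to our method are Oya, P\'erez-Gonz\'alez and Troncoso~\cite{oya16,oya19}. They treat
the delay distribution of a timed mix as a linear filter, compute the covariance of its output,
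and note that a mean delay constraint favors minimum phase filters. We use all three ideas.
Their delays are independent, their adversary is passive and estimates sending profiles, and
their mix has no service constraint. Here the scheduler is arbitrary and the attacker is active.

The contributions of this paper are as follows. They concern a Poisson user of fixed rate
$\lambda$, unit jobs, and a mean delay that exceeds that of FCFS by at most $D\to\infty$.
\begin{itemize}
\item Every blind scheduler leaks at least $(c(\lambda)-o(1))/D$ nats per slot, where
\begin{equation}\label{eq:c}
c(\lambda)=\frac{1-\lambda}{2\,\AGM\bigl(1,\sqrt{1-\lambda}\bigr)^2}
\end{equation}
(Theorem~\ref{thm:converse}). The attack is a Poisson stream. The proof bounds the leakage by
a spectral functional of the scheduler's delay distribution, and minimizes this functional in
closed form.
\item A blind policy, accumulate-and-scatter, leaks at most $(c(\lambda)+o(1))/D$ to every
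adaptive attacker (Theorem~\ref{thm:main}). This improves the order of the guarantee known for
accumulate-and-serve, without using the owners of the jobs.
\item Anonymous flow identifiers do not change the answer when the user has many more than $D$
flows of equal rate (Corollary~\ref{cor:flows}).
\end{itemize}

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:converse} gives the attack and
the resulting limit on privacy, and Section~\ref{sec:scheduler} gives the scheduler that attains
it. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}
\label{sec:problem}

Logarithms are natural, and $\mathbf X^n$ stands for $(X_1,\dots,X_n)$. The mean of a
distribution $f$ on $\{0,1,2,\dots\}$ is written $\bar f$.

\subsection{System Model}

Time is slotted, the system starts empty, and every job needs one slot of service. At the start
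of slot $t$ the user issues $\delta_t$ jobs. The $\delta_t$ are independent Poisson variables
with mean $\lambda\in(0,1)$. At the same moment the attacker issues any finite number of jobs. He
may choose it using private randomness and all his earlier arrival and departure times. An attack
is \emph{admissible} if the expected number of attack jobs in the first $n$ slots, divided by
$n$, converges to some $\omega<1-\lambda$.

\begin{definition}
A scheduler is \emph{blind} if the jobs of each slot are handed to it in uniformly random order
with no mark of ownership. In each slot it serves one waiting job or idles. Its choice may depend
on everything it has seen so far and on private randomness. The attacker knows the policy but not
its randomness.
\end{definition}

The user in~\cite{gkv} is Bernoulli. We take the Poisson user of~\cite{kkv} because, with at most
one job per party per slot, the number of arrivals would itself tell the scheduler something
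about their owners.

Let $N_t$ be the number of jobs left at the end of slot $t$. Let $N^0_t\le N_t$ be the number that
FCFS would leave with the same arrivals. The sum of the $N_t$ is the total waiting time of the
jobs, so the following quantity is the mean delay added per job.

\begin{definition}
A scheduler has \emph{extra delay at most $D$} if, under every admissible attack,
\begin{equation}\label{eq:delay}
\limsup_{n\to\infty}\frac{1}{(\lambda+\omega)n}\sum_{t=1}^n\E\bigl[N_t-N^0_t\bigr]\le D .
\end{equation}
\end{definition}

\subsection{Privacy Metric}

We use the metric of~\cite{gkv}. Fix a clock period of $T\ge1$ slots, and let $X_k$ be the number
of jobs that the user issues in the $k$th period. The $X_k$ are independent copies of a Poisson
variable $X$ with mean $\lambda T$. The attacker's view $V_n$ lists the arrival and departure
slots of every job that he issues in the first $n$ periods.

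\begin{definition}
The \emph{leakage} of a scheduler is the supremum over admissible attacks of
\[
\limsup_{n\to\infty}\frac{I(\mathbf X^n;V_n)}{nT}.
\]
We write $\Leak^T(D)$ for the infimum of the leakage over blind schedulers with extra delay at
most $D$. The \emph{optimal privacy} is
\[
\Priv^T(D)=H(X)-T\,\Leak^T(D),
\]
the best equivocation per clock period that such schedulers can guarantee.
\end{definition}

The schedulers in this definition may be designed for the given $\lambda$, $T$ and $D$.

\section{Information Leakage in Blind Schedulers}
\label{sec:converse}

\subsection{Attack Strategy}
\label{sec:attack}

Fix a positive integer $\kappa$. Divide time into \emph{blocks} of
$b=T\lceil D/(\kappa T)\rceil$ slots, so that $D\le\kappa b$ and $D/b\to\kappa$ as
$D\to\infty$. The attacker issues independent Poisson numbers of jobs with rate
\[
\omega=1-\lambda-\varepsilon,\qquad \varepsilon=b^{-3/4}.
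\]
Put $\rho=1-\varepsilon$ and $p=\lambda/\rho$. At this load the FCFS backlog is much smaller than
$D$, and yet the server has too few idle slots to hide anything in them.

The \emph{lag} of a job is the index of its departure block minus the index of its arrival
block. Let $\nu_{i,k}$ be the number of jobs that arrive in block $i$ and have lag $k$. Let $e_i$
be the number of idle slots in block $i$.

\begin{lemma}\label{lem:lags}
Consider this attack on a scheduler with extra delay at most $D$. Then
$\frac1n\sum_{i\le n}\E e_i\to\varepsilon b$. Moreover, along some sequence $n\to\infty$ the limits
\[
f^D_k=\lim\frac{1}{n\rho b}\sum_{i\le n}\E\nu_{i,k},\qquad k=0,1,\dots,
\]
exist and form a probability distribution with mean at most $(\kappa+2)/\rho$.
\end{lemma}

\begin{IEEEproof}
Started empty, the FCFS backlog is dominated by its stationary law, whose mean is
$\rho^2/(2\varepsilon)\le b$. By~\eqref{eq:delay}, the upper time average of $\E N_t$ is
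at most $(\kappa+1)b$.

The backlog falls by at most one per slot, and $\E N_t\le t$. Hence
$(\E N_t)^2/2\le\sum_{t'\le2t}\E N_{t'}=O(t)$. The first claim follows, since
$\sum_{i\le n}\E e_i=\varepsilon nb+\E N_{nb}$.

For the same reason $N_{ib}\le N_t+b$ for every $t$ in block $i+1$. So the upper average of
$\E N_{ib}$ over $i$ is at most $(\kappa+2)b$. A job of block $i$ with lag at least $k$ is counted
in $N_{ib},\dots,N_{(i+k-1)b}$. Therefore the sum of $\min\{\text{lag},k\}$ over the jobs of the
first $n$ blocks is at most $\sum_{i\le n+k}N_{ib}$. Choose the sequence of $n$ by a diagonal
argument, and put any missing mass at $\infty$. The limit law gives $\min\{\text{lag},k\}$ a mean
of at most $(\kappa+2)/\rho$ for every $k$. Now let $k\to\infty$.
\end{IEEEproof}

Let $x_i$ and $a_i$ be the numbers of user and attack jobs that arrive in block $i$. Let $z_i$ be
the number of attack jobs that depart in it. Put $o_j=1$ if job $j$ belongs to the user, and
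$o_j=0$ otherwise. The attacker's statistic is
\begin{equation}\label{eq:w}
w_i=(1-p)(b-e_i)-z_i=\sum_{j\text{ departs in block }i}(o_j-p).
\end{equation}

\begin{lemma}\label{lem:moments}
For every blind scheduler, $\E w_i=0$, $\E[w_iw_{i'}]=0$ for $i\ne i'$, and
\begin{align*}
\E w_i^2&=p(1-p)(b-\E e_i),\\
\E[x_iw_{i+k}]=-\E[a_iw_{i+k}]&=p(1-p)\,\E\nu_{i,k},
\end{align*}
where $\nu_{i,k}=0$ for $k<0$.
\end{lemma}

\begin{IEEEproof}
Condition on the merged arrival process and on the scheduler's randomness. This fixes the arrival
and departure slot of every job. Since two independent Poisson streams were merged, the $o_j$
are still independent Bernoulli$(p)$ variables. The formulas follow from~\eqref{eq:w}, because
$x_i$ and $a_i$ are the sums of $o_j$ and of $1-o_j$ over the jobs that arrive in block $i$.
\end{IEEEproof}

\begin{remark}
However the scheduler correlates its decisions, these second moments depend only on its lag
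distribution and its idle time. This is why one linear estimator works against all schedulers with
a given lag distribution.
\end{remark}

\subsection{The Best Delay Distribution}

For $0\le q\le1$ let
\[
G(q)=\log\frac{1-\lambda q}{1-q}=\log\Bigl(1+(1-\lambda)\frac{q}{1-q}\Bigr)
=\sum_{j\ge1}\frac{1-\lambda^j}{j}\,q^j .
\]
This function is increasing and convex, with $G(0)=0$ and $G(1)=\infty$. For a random variable
$S\ge0$ and a distribution $f$ on $\{0,1,\dots\}$, put
$\varphi_S(\theta)=\E e^{-\mathrm i\theta S}$ and $\varphi_f(\theta)=\sum_kf_ke^{-\mathrm i\theta k}$.
Define
\[
\Phi(S)=\frac1{4\pi}\int_{\R}G\bigl(|\varphi_S(\theta)|^2\bigr)d\theta,\qquad
\PhiZ(f)=\frac1{4\pi}\int_{-\pi}^{\pi}G\bigl(|\varphi_f(\theta)|^2\bigr)d\theta .
\]
We shall see that $\PhiZ(f)$ is the leakage per block that goes with lag distribution $f$. The
functional $\Phi$ is its continuous version, and it can be minimized explicitly.

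\begin{lemma}\label{lem:agm}
If $S\ge0$ and $0<\E S<\infty$, then $\E S\cdot\Phi(S)\ge c(\lambda)$. Equality holds for the
random variable $S^*$ with Laplace transform
\begin{equation}\label{eq:sstar}
\E e^{-sS^*}=\exp\Bigl(-\frac1\pi\int_0^\pi\log\Bigl(1+\frac{s}{r(t)}\Bigr)dt\Bigr),\qquad
r(t)=\sqrt{1+\lambda-2\sqrt\lambda\cos t}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Z_1,\dots,Z_n$ be independent gamma variables of shape $1/n$ and scale $1$. The sums
$\sum_jZ_j/r(\pi j/n)$ converge in law, and the limit satisfies~\eqref{eq:sstar}. Thus $S^*$
exists; it is a generalized gamma convolution~\cite{bondesson}. We have
$r(t)^2=(1-\sqrt\lambda)^2\cos^2\frac t2+(1+\sqrt\lambda)^2\sin^2\frac t2$. Gauss's
integral for the arithmetic-geometric mean~\cite[Ch.~1]{borwein} therefore gives
\[
m:=\E S^*=\frac1\pi\int_0^\pi\frac{dt}{r(t)}
=\frac{1}{\AGM(1+\sqrt\lambda,1-\sqrt\lambda)}=\frac1{\AGM(1,\sqrt{1-\lambda})}.
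\]

Let $q^*(\theta)\in(0,1]$ solve $1/q+\lambda q=1+\lambda+\theta^2$, that is,
\begin{equation}\label{eq:qstar}
(1-q^*)(1-\lambda q^*)=\theta^2q^* .
\end{equation}
Then $r(t)^2+\theta^2=|1-\sqrt\lambda\,q^*e^{\mathrm it}|^2/q^*$. Since
$\int_0^\pi\log|1-\alpha e^{\mathrm it}|\,dt=0$ for $0\le\alpha<1$, we obtain
\[
\log\frac1{|\varphi_{S^*}(\theta)|^2}
=\frac1\pi\int_0^\pi\log\Bigl(1+\frac{\theta^2}{r(t)^2}\Bigr)dt=\log\frac1{q^*(\theta)} .
\]
From $\int_\R\theta^{-2}\log(1+\theta^2/r^2)\,d\theta=2\pi/r$ it follows that
\begin{equation}\label{eq:bodeeq}
\int_\R\theta^{-2}\log\frac1{q^*}\,d\theta=2\pi m .
\end{equation}
By~\eqref{eq:qstar},
\begin{equation}\label{eq:stationary}
G'(q^*)=\frac{1-\lambda}{(1-q^*)(1-\lambda q^*)}=\frac{1-\lambda}{\theta^2q^*}.
\end{equation}
We integrate by parts twice. The boundary terms vanish because $1-q^*\asymp\theta^2$ near $0$ and
$q^*\sim\theta^{-2}$ near $\infty$. This gives
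\[
\int_0^\infty G(q^*)\,d\theta=(1-\lambda)\int_0^\infty\frac1\theta\,d\log\frac1{q^*}
=(1-\lambda)\int_0^\infty\theta^{-2}\log\frac1{q^*}\,d\theta=(1-\lambda)\pi m .
\]
Hence $\Phi(S^*)=(1-\lambda)m/2$, and $\E S^*\cdot\Phi(S^*)=c(\lambda)$.

Now take any $S$. The product $\E S\cdot\Phi(S)$ does not change when $S$ is scaled, so assume
$\E S=m$. Put $q=|\varphi_S|^2$. The function $s\mapsto\E e^{-sS}$ is bounded and analytic in the
right half plane, and continuous up to the boundary. Its log-modulus is therefore at most the
Poisson integral of its boundary values~\cite[Ch.~II]{garnett}. For $s>0$ this reads
\[
-\frac1s\log\E e^{-sS}\ge\frac1{2\pi}\int_\R\frac{\log(1/q(\theta))}{s^2+\theta^2}\,d\theta .
\]
Letting $s\downarrow0$ gives an inequality of Bode's type,
\begin{equation}\label{eq:bode}
\int_\R\theta^{-2}\log\frac1q\,d\theta\le2\pi m .
\end{equation}
For $\theta\ne0$ the function $q\mapsto G(q)+(1-\lambda)\theta^{-2}\log(1/q)$ is convex, and by
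\eqref{eq:stationary} it is smallest at $q^*(\theta)$. Integrating over $\theta$ and using
\eqref{eq:bodeeq} and~\eqref{eq:bode}, we get $\Phi(S)\ge\Phi(S^*)$.
\end{IEEEproof}

\begin{remark}
For an exponential delay, $\E S\cdot\Phi(S)=\sqrt{1-\lambda}/2$. This is~\eqref{eq:c} with the
geometric mean in place of the arithmetic-geometric mean, so it is strictly larger than
$c(\lambda)$. The two values are $0.354$ and $0.348$ at $\lambda=0.5$, and $0.158$ and $0.135$ at
$\lambda=0.9$. Both tend to $1/2$ as $\lambda\to0$.
\end{remark}

\begin{lemma}\label{lem:lattice}
(a) Every distribution $f$ on $\{0,1,\dots\}$ with finite mean satisfies
$(\bar f+\frac12)\PhiZ(f)\ge c(\lambda)$.

(b) For all $A>0$ and $c'>c(\lambda)$ there are $K\ge1$ and a strictly positive distribution $f$
on $\{0,\dots,K\}$ with $(\bar f+A)\PhiZ(f)<c'$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:lattice}.
\end{IEEEproof}

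\subsection{An Upper Bound on Privacy}

We use three standard facts about entropy (see, e.g.,~\cite{cover}). First, if $x$ is an integer
random variable and $\hat x$ is a function of $Y$, then
\begin{equation}\label{eq:maxent}
H(x\,|\,Y)\le\tfrac12\log\Bigl(2\pi e\bigl(\E(x-\hat x)^2+\tfrac1{12}\bigr)\Bigr).
\end{equation}
This is the Gaussian bound applied to $x$ plus an independent uniform variable. Second, a
nonnegative integer variable with mean $\mu$ has entropy at most
$(1+\mu)\log(1+\mu)-\mu\log\mu$, which is concave in $\mu$. Third, a Poisson variable with mean
$\mu\to\infty$ has entropy $\frac12\log(2\pi e\mu)+o(1)$.

\begin{theorem}\label{thm:converse}
For fixed $\lambda\in(0,1)$ and $T\ge1$,
\[
\liminf_{D\to\infty}D\,\Leak^T(D)\ge c(\lambda).
\]
\end{theorem}

\begin{IEEEproof}
Take a sequence $D\to\infty$, and blind schedulers with extra delay at most $D$ and leakage
$\Leak_D$, such that $D\Leak_D$ tends to the lower limit. Apply the attack of
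Section~\ref{sec:attack}. The distributions $f^D$ of Lemma~\ref{lem:lags} have bounded means. After
passing to a subsequence, they converge to a distribution $f$ with $\bar f\le\kappa+2$. In what
follows, $n\to\infty$ first, along the sequence in Lemma~\ref{lem:lags}, and then $D\to\infty$.

\emph{Step 1: the limiting covariance.}
Average the second moments of $b^{-1/2}(x_i-\lambda b,\,a_i-\omega b,\,w_i)$ over $i\le n$, at each
fixed shift. By Lemmas~\ref{lem:lags} and~\ref{lem:moments}, the averages converge to the
covariance function of a stationary sequence $(\mathsf x_i,\mathsf a_i,\mathsf w_i)$. In it,
$\mathsf x$ and $\mathsf a$ are uncorrelated white sequences with variances $\lambda$ and
$1-\lambda$, the sequence $\mathsf w$ is white with variance $\lambda(1-\lambda)$, and
\[
\E[\mathsf x_i\mathsf w_{i+k}]=-\E[\mathsf a_i\mathsf w_{i+k}]=\lambda(1-\lambda)f_k .
\]
Write $q=|\varphi_f|^2$. Removing from $\mathsf w$ its linear projection on the whole sequence
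$\mathsf a$ leaves spectral density $\lambda(1-\lambda)(1-\lambda q)$. Removing from $\mathsf x$ its
linear projection on the whole sequences $\mathsf a$ and $\mathsf w$ therefore leaves spectral
density
\[
\lambda-\frac{\lambda^2(1-\lambda)^2q}{\lambda(1-\lambda)(1-\lambda q)}
=\lambda\,\frac{1-q}{1-\lambda q}=\lambda e^{-G(q)} .
\]
By the Szeg\H{o}--Kolmogorov formula~\cite[Sec.~5.8]{brockwell}, the one-step prediction error of
a stationary sequence is the geometric mean of its spectral density. Here it equals
$\lambda e^{-2\PhiZ(f)}$, which is read as $0$ if $\PhiZ(f)=\infty$.

Fix $\gamma>\lambda e^{-2\PhiZ(f)}$. Then for some finite $R$ there is a linear combination of
$\mathsf x_{-R},\dots,\mathsf x_{-1}$ and of $\mathsf a_k,\mathsf w_k$ with $|k|\le R$ that
predicts $\mathsf x_0$ with mean square error less than $\gamma$. Its coefficients do not depend on
$D$. Apply it to the centered real data at each block $i$ with $R<i\le n-R$. The average mean
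square error, divided by $b$, converges to a number less than $\gamma$.

\emph{Step 2: the idle slots.}
The view $V=V_{nb/T}$ determines $a_i$ and $z_i$ for $i\le n$, but not $e_i$. Give the attacker the
numbers $\hat e_i=\lfloor e_i/b^{1/3}\rfloor$. By Lemma~\ref{lem:lags} their average mean is
asymptotically at most $\varepsilon b^{2/3}=b^{-1/12}$. Hence $H(\hat{\mathbf e}^n)/n=o(1)$. With
them he can compute each $w_i$ to within $b^{1/3}=o(\sqrt b)$. Using these values in the predictor
does not change its limiting error.

\emph{Step 3: the leakage.}
By the chain rule, \eqref{eq:maxent} and the concavity of the logarithm,
\[
\frac1nH(\mathbf x^n\,|\,V,\hat{\mathbf e}^n)\le\tfrac12\log(2\pi e\gamma b)+o(1).
\]
The $2R$ blocks at the two ends do not affect this limit. Since $T$ divides $b$, the block counts
are functions of the job pattern. So
\[
\frac1nI(\mathbf X^{nb/T};V)\ge
\frac1n\Bigl(H(\mathbf x^n)-H(\mathbf x^n\,|\,V,\hat{\mathbf e}^n)-H(\hat{\mathbf e}^n)\Bigr)
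\ge\frac12\log\frac\lambda\gamma-o(1).
\]
As $\gamma$ was arbitrary, $\liminf b\Leak_D\ge\PhiZ(f)$. By Lemma~\ref{lem:lattice}(a) and
$D/b\to\kappa$, we get $\lim D\Leak_D\ge c(\lambda)\,\kappa/(\kappa+5/2)$. Now let
$\kappa\to\infty$.
\end{IEEEproof}

\section{An Accumulate-and-Scatter Scheduler}
\label{sec:scheduler}

The attack above uses only the number of attack jobs that depart in each block. An attacker also
knows \emph{which} of his jobs departed. If the jobs were delayed independently, he could use this
to remove the noise caused by his own jobs. We prevent this by perturbing the delay distribution
secretly in each block. The attacker then has to estimate the perturbation from his own jobs, and
his estimation error puts that noise back.

The policy has three parameters: a block length $b$, a strictly positive distribution $f$ on
$\{0,\dots,K\}$ with $K\ge1$, and a number $\eta\in(0,1)$. At the end of block $i$ it does the
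following with the $s_i$ jobs that arrived in that block.
\begin{enumerate}
\item \emph{Scatter.} Draw a fresh probability vector $\xi_i$ from the Dirichlet distribution with
parameter $\eta bf$. Give each job, independently, the holding time $k$ with probability
$\xi_{i,k}$. Let $n_{i,k}$ be the number of jobs with holding time $k$.
\item \emph{Correct.} If $|n_{i,k}-s_if_k|>b^{-1/4}(s_i+b)$ for some $k$, replace the counts by a
rounding of $s_if$ with sum $s_i$, and reassign the holding times uniformly at random with these
counts.
\item \emph{Release.} Collect, for $k=0,\dots,K$, the jobs of block $i-k$ with holding time $k$.
Append them in uniformly random order to a queue that is served FCFS.
\end{enumerate}
This scheduler is blind. In this section and in Appendices~\ref{app:delay} and~\ref{app:window},
$b\to\infty$, and implied constants depend only on $\lambda$, $f$ and $\eta$. In particular they
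do not depend on the attack.

\begin{lemma}\label{lem:delay}
For large $b$, accumulate-and-scatter has extra delay at most $(\bar f+4/\lambda)\,b$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:delay}.
\end{IEEEproof}

\subsection{What an Adaptive Attacker Can Learn}

Group the blocks into \emph{windows} of $L=\lceil\log^2b\rceil$ blocks, and number the blocks of a
window $1,\dots,L$. As before, $x_i$ and $a_i$ are the numbers of user and attack jobs in block
$i$. Let $u_{i,k}$ and $v_{i,k}$ be the numbers of these that get holding time $k$. Put
\[
y_j=\sum_{k:\,1\le j-k\le L}u_{j-k,k},\qquad j=1,\dots,L+K .
\]
This is the number of the user's jobs from the window that are released at the end of block $j$.

We strengthen the attacker. At the end of block $i$ he is told the vector $v_i$ and the number
$y_i$. At the end of the window he is also told $y_{L+1},\dots,y_{L+K}$. These data determine how
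many jobs of each party are in every released batch. The assignment of holding times to his
individual jobs, given $v_i$, is uniform, and so is the order within a batch. He can therefore
simulate his real observations causally from these data and private randomness.

Once his randomness and the data of earlier windows are fixed, his strategy in a window is a
family of functions $a_i=a_i(\mathbf v^{i-1},\mathbf y^{i-1})$. Define
\[
\tau_i=\frac{\eta b+a_i}{\eta b+a_i+\lambda b},\qquad\bar\tau=\frac1L\sum_{i=1}^L\tau_i,
\]
and
\[
\Psi_L(\tau)=\frac1{2L}\sum_{j=1}^{L-1}
\log\Bigl(1+\tau\,\frac{|\varphi_f(2\pi j/L)|^2}{1-|\varphi_f(2\pi j/L)|^2}\Bigr).
\]
The function $\Psi_L$ is increasing and concave, and $\Psi_L(0)=0$. For every $k$,
\begin{equation}\label{eq:gap}
1-|\varphi_f(\theta)|^2=\sum_{k',k''}f_{k'}f_{k''}\bigl(1-\cos(k'-k'')\theta\bigr)
\ge2f_kf_{k+1}(1-\cos\theta).
\end{equation}
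So the summand has only a logarithmic singularity, at $\theta=0$ modulo $2\pi$, and the Riemann
sums converge. In particular $\Psi_L(1)=O(1)$ and
\begin{equation}\label{eq:riemann}
\Psi_L(1-\lambda)\to\PhiZ(f).
\end{equation}

\begin{lemma}\label{lem:window}
For every strategy $a_i=a_i(\mathbf v^{i-1},\mathbf y^{i-1})$,
\[
I(\mathbf x^L;\mathbf v^L,\mathbf y^{L+K})\le L\,\E\Psi_L(\bar\tau)+O(\log b).
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:window}.
\end{IEEEproof}

\begin{remark}
The factor $\tau_i$ scales the attacker's signal-to-noise ratio. With independent holding times it
would be $1$. With small $\eta$ it is about his share of the jobs in the block. Since the bound is
concave in the $a_i$, he cannot raise it by concentrating his jobs in some of the blocks.
\end{remark}

\subsection{The Optimal Privacy}

\begin{theorem}\label{thm:main}
Fix the user's Poisson rate $\lambda\in(0,1)$ and the clock period $T\ge1$. As $D\to\infty$, the
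optimal privacy of blind schedulers with extra delay at most $D$ is
\[
\Priv^T(D)=H(X)-\Biggl(\frac{1-\lambda}{2\,\AGM\bigl(1,\sqrt{1-\lambda}\bigr)^2}+o(1)\Biggr)\frac TD .
\]
Accumulate-and-scatter attains this value, with parameters that do not depend on $T$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:converse}, it suffices to show that $\limsup D\Leak^T(D)\le c(\lambda)$.

Consider any admissible attack on accumulate-and-scatter. Let $\zeta$ be the randomness of the
strengthened attacker. Let $O_j$ be the data that he is told about window $j$, and let
$\mathbf x_{(j)}$ be the user's block counts in that window. The jobs issued in the first $nT$
slots are released within the first $n'=\lceil nT/(Lb)\rceil+1$ windows. So $V_n$ is a function of
$(\zeta,\mathbf O^{n'})$, which depends on the user's arrivals only through the block counts.
Given $(\zeta,\mathbf O^{j-1})$, the pair $(\mathbf x_{(j)},O_j)$ is independent of the user's
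counts in all other windows. By the chain rule and Lemma~\ref{lem:window},
\[
I(\mathbf X^n;V_n)\le\sum_{j=1}^{n'}I(\mathbf x_{(j)};O_j\,|\,\zeta,\mathbf O^{j-1})
\le\sum_{j=1}^{n'}\Bigl(L\,\E\Psi_L(\bar\tau_{(j)})+O(\log b)\Bigr),
\]
where $\bar\tau_{(j)}$ is the value of $\bar\tau$ in window $j$.

The factor $\tau_i$ is increasing and concave in $a_i$, and the average of $\E a_i$ over all blocks
tends to $\omega b$. Also $(\eta+\omega)/(\eta+\omega+\lambda)\le1-\lambda+\eta$. By Jensen's
inequality and~\eqref{eq:riemann}, the leakage is at most
\[
\frac1b\Bigl(\Psi_L(1-\lambda+\eta)+O\Bigl(\frac1{\log b}\Bigr)\Bigr)
\le\frac1b\Bigl(\Bigl(1+\frac\eta{1-\lambda}\Bigr)\PhiZ(f)+o(1)\Bigr).
\]
Take $b=\lfloor D/(\bar f+4/\lambda)\rfloor$. By Lemma~\ref{lem:delay} the extra delay is at most
$D$, and so
\[
\limsup_{D\to\infty}D\,\Leak^T(D)\le\Bigl(1+\frac\eta{1-\lambda}\Bigr)(\bar f+4/\lambda)\,\PhiZ(f).
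\]
Let $\eta\to0$ and choose $f$ by Lemma~\ref{lem:lattice}(b). Letting $\eta$ and $f$ vary slowly
with $D$ gives a single family of schedulers that attains the limit.
\end{IEEEproof}

\subsection{Schedulers That See Flow Identifiers}

A router can often tell which packets belong to one flow, even if it does not know who is behind
the flow. To model this, let the user's traffic consist of $\ell$ independent Poisson flows of rate
$\lambda/\ell$. The attacker may open any finite number of flows. Each flow receives an independent
uniform identifier in $[0,1]$, and the scheduler sees the identifier of every job.

\begin{corollary}\label{cor:flows}
If $\ell/D\to\infty$, the formula of Theorem~\ref{thm:main} also gives the optimal privacy of
causal schedulers that see these identifiers.
\end{corollary}

\begin{IEEEproof}
Accumulate-and-scatter ignores the identifiers, so only Theorem~\ref{thm:converse} needs to be
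extended. The attacker opens Poisson flows of rate $\lambda/\ell$ until there are
$\ell'=\lfloor(1-b^{-3/4})\ell/\lambda\rfloor$ flows in all. For large $D$ the spare capacity
$\varepsilon$ lies between $b^{-3/4}$ and $2b^{-3/4}$, which serves equally well, and
$p=\ell/\ell'$. The only part of the proof that changes is the error of the predictor in Step~1.

Condition on the arrivals, their identifiers and the scheduler's randomness. The user's flows are
then a uniformly random $\ell$-subset of the $\ell'$ flows. The prediction error at block $i$ is a
constant plus $\sum_j\beta_{ij}(o_j-p)$. The coefficients $\beta_{ij}$ are bounded, and they vanish
unless job $j$ arrives or departs within $R$ blocks of $i$. The sum has conditional mean zero, and
its conditional variance is at most
\[
p(1-p)\,\frac{\ell'}{\ell'-1}\sum_{\text{flows}}\Bigl(\sum_{j\text{ in the flow}}\beta_{ij}\Bigr)^2 .
\]
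Up to the factor $\ell'/(\ell'-1)\to1$, the diagonal terms give the variance for independent
$o_j$, which was computed before.

It remains to bound the terms from two different jobs of one flow. Summed over $i$, such a pair
contributes $O(1)$. It contributes nothing if the earlier job departed more than $(2R+1)b$ slots
before the later one arrived. A job that arrives in slot $t$ thus has at most $N_{t-1}+(2R+1)b$
possible earlier partners, besides the other jobs of its slot. Its flow is uniform and independent
of the past, so it shares a flow with each of them with probability $1/\ell'$. The time average of
$\E N_t$ is $O(b)$. Hence these terms contribute $O(b^2/\ell')=o(b)$ per block, and the limiting
error is still less than $\gamma$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

For a Poisson user, a scheduler that does not know the owners of its jobs and adds a large mean
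delay $D$ can reduce the leakage to $(c(\lambda)+o(1))/D$ nats per slot, and no further. To first
order, the attacker's best guarantee comes from imitating the user, and the best schedulers give
him nothing more for adapting. Their delays approximate the law~\eqref{eq:sstar} and are correlated
through a secret perturbation.

The result is asymptotic, and it constrains the delay averaged over all jobs. Our scheduler also
reorders jobs. The optimal privacy at small delays, under a deadline for each job, or with
identifiers when the user has at most of order $D$ flows is not determined here.

\appendices

\section{Proof of Lemma~\ref{lem:lattice}}
\label{app:lattice}

Let $U$ be uniform on $[0,1)$ and independent of everything else. For $j\in\mathbb Z$ put
$\chi_j(\theta)=|\varphi_U(\theta+2\pi j)|^2$. By Parseval's identity, $\sum_j\chi_j(\theta)=1$.

(a) Let $S$ be the sum of $U$ and a variable with law $f$. Then
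$|\varphi_S(\theta+2\pi j)|^2=\chi_j(\theta)|\varphi_f(\theta)|^2$. Convexity gives
$G(\chi q)\le\chi G(q)$ for $0<\chi\le1$. Summing over $j$ and integrating over $[-\pi,\pi]$ yields
$\Phi(S)\le\PhiZ(f)$. Since $\E S=\bar f+\frac12$, Lemma~\ref{lem:agm} gives the claim.

(b) Let $S=\alpha S^*$ with $\alpha>0$, and let $f$ be the law of $\lfloor S+U\rfloor$. Then
$\bar f=\alpha m$ and $f_k=\E(1-|S-k|)_+$. The function
$s\mapsto\sum_k(1-|s-k|)_+e^{\mathrm i\theta(s-k)}$ is continuous with period $1$. Its Fourier
series is $\sum_j\chi_j(\theta)e^{-2\pi\mathrm ijs}$, which converges absolutely. Hence
\[
\varphi_f(\theta)=\sum_j\chi_j(\theta)\,\varphi_S(\theta+2\pi j).
\]
It follows that $|\varphi_f(\theta)|\le\max_j|\varphi_S(\theta+2\pi j)|$, and so
$G(|\varphi_f(\theta)|^2)\le\sum_jG(|\varphi_S(\theta+2\pi j)|^2)$. Thus
$\PhiZ(f)\le\Phi(S)=c(\lambda)/(\alpha m)$. For large $\alpha$ this gives
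$(\bar f+A)\PhiZ(f)<c'$.

The variable $S$ has a density, because $\varphi_S$ is square integrable. So $f_kf_{k+1}>0$ for
some $k$. Restrict $f$ to $\{0,\dots,K\}$, add $K^{-3}$ to each entry, and normalize. As
$K\to\infty$, the means and the characteristic functions converge. By~\eqref{eq:gap} the integrands
in $\PhiZ$ have a common integrable bound. So $\PhiZ$ converges too, and a large $K$ suffices.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:delay}}
\label{app:delay}

The bounds below hold on every sample path. After the correction step,
\begin{equation}\label{eq:counts}
|n_{i,k}-s_if_k|\le b^{-1/4}(s_i+b)\qquad\text{for all }i,k.
\end{equation}
Set $s_i=n_{i,k}=0$ for $i\le0$. Let $W_j=N^0_{jb}+b$ for $j\ge1$, and $W_j=0$ for $j\le0$. FCFS
serves at most $b$ jobs per block, so
\begin{equation}\label{eq:W}
\sum_{i=j'}^js_i-b(j-j')\le W_j\qquad\text{for all }j'\le j .
\end{equation}

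Let $B_j=\sum_kn_{j-k,k}$ be the size of the batch released at the end of block $j$. Let $Q_j$ be
the length of the released queue just afterwards. Then $Q_0=0$ and $Q_j=(Q_{j-1}-b)_++B_j$. Put
$\sigma_j=s_{j-K}+\dots+s_j$ and
\[
\Delta_j=\sum_{i\le j}\Bigl(B_i-\sum_kf_ks_{i-k}\Bigr)
=\sum_{i\le j}\ \sum_{k\le j-i}(n_{i,k}-s_if_k).
\]
The inner sum vanishes for $i\le j-K$. So~\eqref{eq:counts} gives
$|\Delta_j|=O(b^{-1/4}(\sigma_j+b))$.

Fix $j\ge1$, and let $j'\le j$ be the largest index with $Q_{j'-1}\le b$. Then
$Q_j=\sum_{i=j'}^jB_i-b(j-j')$. Applying~\eqref{eq:W} to each shift of the interval $[j',j]$ gives
\[
Q_j\le\sum_kf_kW_{j-k}+\Delta_j-\Delta_{j'-1}.
\]
By~\eqref{eq:counts},
\[
b\ge Q_{j'-1}\ge B_{j'-1}\ge\bigl(\min_kf_k-b^{-1/4}\bigr)\sigma_{j'-1}-(K+1)b^{3/4}.
\]
So $\sigma_{j'-1}=O(b)$, and therefore
\begin{equation}\label{eq:Q}
Q_j\le\sum_kf_kW_{j-k}+O\bigl(b^{-1/4}(\sigma_j+b)\bigr).
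\end{equation}

For $jb\le t<(j+1)b$, the released queue holds at most $Q_j$ jobs, while $N^0_t\ge W_j-2b$. A job
with holding time $k$ waits at most $(k+1)b$ slots for its release. Summing over slots and using
\eqref{eq:counts} and~\eqref{eq:Q}, we get
\[
\sum_{t<nb}(N_t-N^0_t)\le\bigl(\bar f+1+O(b^{-1/4})\bigr)\,b\sum_{i\le n}s_i
+\bigl(2+O(b^{-1/4})\bigr)b^2n .
\]
Take expectations and divide by $(\lambda+\omega)nb$. The extra delay is at most
$(\bar f+1+2/\lambda+O(b^{-1/4}))\,b$, which proves the lemma.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:window}}
\label{app:window}

We compare the window with a Gaussian experiment, and then bound the information in that
experiment. Write $x,u,v,y$ for the vectors indexed by the blocks $1,\dots,L$. Each of
$y_{L+1},\dots,y_{L+K}$ has mean $O(b)$ and hence entropy $O(\log b)$. It therefore suffices to
bound $I(x;v,y)$. Extend the attacker's strategy arbitrarily to all integer arguments. Put
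\[
\mu=\lambda b,\qquad\hat f_i=\frac{\eta bf+v_i}{\eta b+a_i},\qquad C=\diag(f)-ff^\top,\qquad
\Sigma(\tau)=ff^\top+\tau^{-1}C .
\]
Since $\eta/(\eta+\lambda)\le\tau_i\le1$, the eigenvalues of $\Sigma(\tau_i)$ lie between two
positive constants.

\emph{Step 1: typical windows.}
Let $\mathsf P$ be the law of $(v,u)$ when the correction step is omitted. Condition on the earlier
blocks, which fixes $a_i$. Given $v_i$, the vector $\xi_i$ is Dirichlet with parameter
$\eta bf+v_i$ and mean $\hat f_i$, and $x_i$ is an independent Poisson variable with mean $\mu$. By
Jensen's inequality,
\[
\E\|\hat f_i-f\|_2^2\le\E\|\xi_i-f\|_2^2\le\frac1{\eta b}.
\]
Given $v_i$, the count $u_{i,k}$ has mean $\mu\hat f_{i,k}$ and variance at most
$\mu+\mu^2/(\eta b)=O(b)$. Call the window \emph{typical} if
\[
\|\hat f_i-f\|_\infty\le b^{-2/5}\quad\text{and}\quad\|u_i-\mu\hat f_i\|_\infty\le b^{3/5}
\qquad\text{for all }i\le L .
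\]
By Chebyshev's inequality this fails with probability $O(Lb^{-1/5})$.

In a typical window $u_i-x_if=O(b^{3/5})$, and $v_i-a_if=(\eta b+a_i)(\hat f_i-f)$ has entries of
size at most $b^{-2/5}(s_i+b)$. So the correction step is not triggered. The true law of $(v,u)$
is thus within $O(Lb^{-1/5})$ of $\mathsf P$ in total variation.

\emph{Step 2: a local limit estimate.}
Fix a block of a typical window and drop its index. Put $g_k=\eta bf_k+v_k$ and $g=\sum_kg_k$.
Under $\mathsf P$, the conditional probability of the vector $u$ is
\begin{equation}\label{eq:pmf}
\prod_k\frac{e^{-\mu\hat f_k}(\mu\hat f_k)^{u_k}}{u_k!}\ \cdot\
\frac{g^x}{(g)_x}\prod_k\frac{(g_k)_{u_k}}{g_k^{u_k}},
\end{equation}
where $(g)_x=g(g+1)\cdots(g+x-1)$. Let $d_k=u_k-\mu\hat f_k$ and $d=\sum_kd_k=x-\mu$. By
Stirling's formula, the logarithm of the first product is
\[
-\sum_k\Bigl(\frac{d_k^2}{2\mu\hat f_k}+\frac12\log(2\pi\mu\hat f_k)\Bigr)+O(b^{-1/5}).
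\]
With $\psi(s)=(1+s)\log(1+s)-s$, Stirling's formula also gives
\[
\log\frac{(g)_x}{g^x}=g\,\psi(x/g)-\tfrac12\log(1+x/g)+O(1/g),
\]
and likewise for each pair $(g_k,u_k)$. Now $u_k/g_k=\mu/g+d_k/g_k$ and $x/g=\mu/g+d/g$, and each
$g_k$ is at least a constant times $b$. Expand $\psi$ to second order about $\mu/g$. The terms of
order zero and one cancel, and $\psi''(\mu/g)=\tau$ and $\tau\mu/g=1-\tau$. So the logarithm of
the rest of~\eqref{eq:pmf} is
\[
\frac{1-\tau}{2\mu}\Bigl(\sum_k\frac{d_k^2}{\hat f_k}-d^2\Bigr)+\frac K2\log\tau+O(b^{-1/5}).
\]
In these two estimates, replacing $\hat f_k$ by $f_k$ while keeping $d_k$ costs another
$O(b^{-1/5})$. The logarithm of~\eqref{eq:pmf} is therefore
\[
-\frac1{2\mu}\Bigl(d^2+\tau\Bigl(\sum_k\frac{d_k^2}{f_k}-d^2\Bigr)\Bigr)
-\frac12\sum_k\log(2\pi\mu f_k)+\frac K2\log\tau+O(b^{-1/5}).
\]
We have $\Sigma(\tau)^{-1}=\mathbf 1\mathbf 1^\top+\tau(\diag(f)^{-1}-\mathbf 1\mathbf 1^\top)$ and
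$\det\Sigma(\tau)=\tau^{-K}\prod_kf_k$. So~\eqref{eq:pmf} equals the density of
$\mathcal N(\mu\hat f,\mu\Sigma(\tau))$ at $u$, up to a factor $\exp O(b^{-1/5})$.

\emph{Step 3: the Gaussian experiment.}
Let $[\cdot]$ denote rounding to the nearest integer in each coordinate. Define a law $\mathsf Q$
block by block. Set $a_i=a_i(\mathbf v^{i-1},[\mathbf y^{i-1}])$, draw $v_i$ given $a_i$ as under
$\mathsf P$, and draw the real vector $u_i$ from $\mathcal N(\mu\hat f_i,\mu\Sigma(\tau_i))$. The
vectors $x$ and $y$ are the same linear functions of $u$ as before.

Consider the linear map $M:u\mapsto\bigl(x,y,(u_{i,k})_{0<k<K}\bigr)$. It is inverted by the
recursion
\[
u_{i,0}=y_i-\sum_{k\ge1}u_{i-k,k},\qquad u_{i,K}=x_i-\sum_{k<K}u_{i,k},
\]
where terms with a block index below $1$ are zero. So $M$ is a bijection of the integer lattice and
preserves volume. The recursion writes $u_{i,0}-u_{i-K,0}$ as a signed sum of at most $2K$
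coordinates of $Mu$. Hence $\|M^{-1}\|_{\infty\to\infty}=O(L)$.

Under $\mathsf Q$ let $\hat u=M^{-1}[Mu]$. For an integer array $u'$, the cell $\{u:\hat u=u'\}$ has
volume $1$ and diameter $O(L)$ in the maximum norm. On this cell $[y]$ is the vector $y$ computed
from $u'$, so the attacker makes the same choices as under $\mathsf P$. If $(v,u')$ is typical, the
logarithm of the Gaussian density varies by $O(L^2b^{-2/5})$ over the cell. By Step~2,
\[
\mathsf Q(v,\hat u=u')=\mathsf P(v,u')\,\exp O(Lb^{-1/5})
\]
for typical $(v,u')$. With Step~1, this shows that the true law of $(x,v,y)$ and the
$\mathsf Q$-law of $([x],v,[y])$ can be coupled to agree outside an event of probability
$O(Lb^{-1/5})$.

Let $\tilde x$ be $[x]$ with each coordinate clipped to $[0,2b]$. Under the true law,
$(x_i-2b)_+$ has exponentially small mean, so $H(x\,|\,\tilde x)=O(1)$. Conditioning on whether the
coupling fails changes an entropy by at most $\log2$. So each of $H(\tilde x)$ and
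$H(\tilde x\,|\,v,[y])$ differs between the two laws by at most
$\log2+O(Lb^{-1/5})\cdot L\log(2b+1)=O(1)$. By data processing,
\begin{equation}\label{eq:transfer}
I(x;v,y)\le I_{\mathsf Q}(\tilde x;v,[y])+O(1)\le I_{\mathsf Q}(x;v,y)+O(1).
\end{equation}

\emph{Step 4: removing adaptivity.}
For fixed $\boldsymbol\tau=(\tau_1,\dots,\tau_L)$, let $J(\boldsymbol\tau)$ be the value of $I(x;y)$
when the $u_i$ are independent with laws $\mathcal N(0,\Sigma(\tau_i))$. It does not change if the
means are shifted or all covariances are multiplied by $\mu$.

Under $\mathsf Q$ the $x_i$ are independent $\mathcal N(\mu,\mu)$ variables, whatever the strategy,
because $\mathbf 1^\top\hat f_i=\mathbf 1^\top\Sigma(\tau_i)\mathbf 1=1$. The joint density of $(v,u)$ is
the product of the conditional probabilities of the $v_i$ and the Gaussian densities of the $u_i$.
All the parameters $a_i,\hat f_i,\tau_i$ are functions of $(v,y)$. So the conditional law of $u$
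given $(v,y)$ is the one it would have if these parameters had been fixed in advance. In that case
the conditional differential entropy of $x$ is $h(x)-J(\boldsymbol\tau)$ for every value of $y$.
Therefore
\begin{equation}\label{eq:adaptive}
I_{\mathsf Q}(x;v,y)=\E_{\mathsf Q}J(\boldsymbol\tau).
\end{equation}

\emph{Step 5: bounding $J$.}
In the model that defines $J$, the $x_i$ are standard normal, and $u_i$ is $x_if$ plus an
independent noise with covariance $\tau_i^{-1}C$. Let $y^\circ_j=\sum_ku_{j-k,k}$, with block
indices taken modulo $L$. Let $\Pi$ be the orthogonal projection of $\R^L$ onto $\mathbf 1^\perp$.

The vector $y$ is equivalent to the pair $y'=(y_1,\dots,y_{K+1})$ and $y''=(y_{j+1}-y_j)_{K<j<L}$.
Since $y_j=y^\circ_j$ for $j>K$, the vector $y''$ is a function of $\Pi y^\circ$. Hence
\[
J(\boldsymbol\tau)\le I(x;\Pi y^\circ)+h(y')-h(y'\,|\,x,y'').
\]
The vector $y'$ has $K+1$ coordinates of bounded variance. By the bound on $M^{-1}$, the array $u$
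is recovered from $\bigl(x,y',y'',(u_{i,k})_{0<k<K}\bigr)$ by a linear map of norm $L^{O(1)}$. So
the covariance of $(x,y',y'')$ has least eigenvalue at least $L^{-O(1)}$, and the same holds for the
conditional covariance of $y'$. Thus $h(y')-h(y'\,|\,x,y'')=O(\log L)$.

Let $F$ be the circulant matrix with entries $F_{ji}=f_{j-i}$. Let $C_i$ be the $L\times L$ matrix
that carries $C$ on the coordinates $i,\dots,i+K$ modulo $L$ and is zero elsewhere. Then $y^\circ$
is $Fx$ plus an independent noise with covariance $\Gamma(\boldsymbol\tau)=\sum_i\tau_i^{-1}C_i$.
This matrix annihilates $\mathbf 1$. It is positive definite on $\mathbf 1^\perp$, because $f$ is
strictly positive and $K\ge1$. With the inverse taken on $\mathbf 1^\perp$,
\begin{equation}\label{eq:logdet}
I(x;\Pi y^\circ)=\tfrac12\log\det\bigl(\mathrm{Id}+F^\top\Pi\,\Gamma(\boldsymbol\tau)^{-1}\Pi F\bigr).
\end{equation}
For $z\in\mathbf 1^\perp$, least squares gives the parallel sum formula (cf.~\cite{anderson})
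\[
z^\top\Gamma(\boldsymbol\tau)^{-1}z
=\min\Bigl\{\sum_i\tau_i\|z_{(i)}\|_2^2:\ \sum_iC_i^{1/2}z_{(i)}=z\Bigr\}.
\]
This is a minimum of linear functions of $\boldsymbol\tau$, so $\Gamma(\boldsymbol\tau)^{-1}$ is
concave in the semidefinite order. As $\log\det$ is increasing and concave, \eqref{eq:logdet} is a
concave function of $\boldsymbol\tau$. It is also invariant under cyclic shifts of
$\boldsymbol\tau$. Averaging over the shifts shows that it is at most its value at
$(\bar\tau,\dots,\bar\tau)$. There $\Gamma=(\mathrm{Id}-FF^\top)/\bar\tau$, and the discrete Fourier
transform turns~\eqref{eq:logdet} into $L\Psi_L(\bar\tau)$. Hence
\begin{equation}\label{eq:J}
J(\boldsymbol\tau)\le L\,\Psi_L(\bar\tau)+O(\log L).
\end{equation}

Finally, $\Psi_L(\bar\tau)$ is a bounded function of $v$. Its expectations under $\mathsf Q$ and
under the true law thus differ by $O(Lb^{-1/5})$. Together with \eqref{eq:transfer},
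\eqref{eq:adaptive} and~\eqref{eq:J}, this proves the lemma.
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{kadloor10} S.~Kadloor, X.~Gong, N.~Kiyavash, T.~Tezcan, and N.~Borisov, ``Low-cost side
channel remote traffic analysis attack in packet networks,'' in \emph{Proc. IEEE ICC}, 2010.

\bibitem{gong12} X.~Gong, N.~Borisov, N.~Kiyavash, and N.~Schear, ``Website detection using remote
traffic analysis,'' in \emph{Proc. Privacy Enhancing Technologies Symposium}, 2012.

\bibitem{gkv} X.~Gong, N.~Kiyavash, and P.~Venkitasubramaniam, ``An information theoretic study of
timing side channels in two-user schedulers,'' arXiv:1306.3484, 2013.

\bibitem{douceur} J.~R. Douceur, ``The Sybil attack,'' in \emph{Proc. International Workshop on
Peer-to-Peer Systems}, 2002.

\bibitem{kkv} S.~Kadloor, N.~Kiyavash, and P.~Venkitasubramaniam, ``Mitigating timing side channel
in shared schedulers,'' arXiv:1302.6123, 2013.

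\bibitem{kk13} S.~Kadloor and N.~Kiyavash, ``Delay optimal policies offer very little privacy,'' in
\emph{Proc. IEEE INFOCOM}, 2013.

\bibitem{gk} X.~Gong and N.~Kiyavash, ``Quantifying the information leakage in timing side channels
in deterministic work-conserving schedulers,'' arXiv:1403.1276, 2014.

\bibitem{beams} A.~Beams, S.~Kannan, and S.~Angel, ``Packet scheduling with optional client
privacy,'' in \emph{Proc. ACM CCS}, 2021.

\bibitem{giles} J.~Giles and B.~Hajek, ``An information-theoretic and game-theoretic study of timing
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~9, 2002.

\bibitem{lkm} S.~Li, A.~Khisti, and A.~Mahajan, ``Information-theoretic privacy for smart metering
systems with a rechargeable battery,'' arXiv:1510.07170, 2015.

\bibitem{kesdogan} D.~Kesdogan, J.~Egner, and R.~B\"uschkes, ``Stop-and-go MIXes providing
probabilistic anonymity in an open system,'' in \emph{Proc. Information Hiding}, 1998.

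\bibitem{danezis} G.~Danezis, ``The traffic analysis of continuous-time mixes,'' in \emph{Proc.
Privacy Enhancing Technologies}, 2004, pp.~35--50.

\bibitem{ghaderi} J.~Ghaderi and R.~Srikant, ``Towards a theory of anonymous networking,''
arXiv:0908.1805, 2009.

\bibitem{oya16} S.~Oya, F.~P\'erez-Gonz\'alez, and C.~Troncoso, ``Design of pool mixes against
profiling attacks in real conditions,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, no.~6,
pp.~3662--3675, 2016.

\bibitem{oya19} S.~Oya, F.~P\'erez-Gonz\'alez, and C.~Troncoso, ``Filter design for delay-based
anonymous communications,'' arXiv:1910.10036, 2019.

\bibitem{bondesson} L.~Bondesson, \emph{Generalized Gamma Convolutions and Related Classes of
Distributions and Densities}. Springer, 1992.

\bibitem{borwein} J.~M. Borwein and P.~B. Borwein, \emph{Pi and the AGM}. Wiley, 1987.

\bibitem{garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.

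\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley,
2006.

\bibitem{brockwell} P.~J. Brockwell and R.~A. Davis, \emph{Time Series: Theory and Methods}, 2nd~ed.
Springer, 1991.

\bibitem{anderson} W.~N. Anderson and R.~J. Duffin, ``Series and parallel addition of matrices,''
\emph{J. Math. Anal. Appl.}, vol.~26, pp.~576--594, 1969.

\end{thebibliography}

\end{document}
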